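# Limit theory for competing risks current status data with arbitrary observation time distributions

Claude

*Autonomous unpublished manuscript*

## Summary

For competing risks current status data with discrete or grouped observation times, Maathuis & Hudgens (2011) proved that the nonparametric maximum likelihood estimator is asymptotically normal at so-called regular support points. We find its limiting distribution at every atom of an arbitrary observation time distribution, with no condition on the cumulative incidence functions. The normalization is always $n^{1/2}$, and the result follows from a functional limit theorem for the integrated estimator. We give a necessary and sufficient condition for the known normal limit to hold. The usual confidence interval is asymptotically valid at every atom when centred at the naive estimator, but can have arbitrarily low coverage when centred at the maximum likelihood estimator. We also obtain the limiting distribution when the observation times are rounded to a grid that becomes finer with the sample size, in all three regimes.

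*Some key words:* Competing risk; Confidence interval; Convex minorant; Current status data; Grouped data; Limiting distribution; Nonparametric maximum likelihood estimator.

## 1. Introduction

In a cross-sectional study each subject is seen once, and one learns only whether an event has already happened and, if so, from which cause. Surveys of natural and operative menopause, or of HIV infection by subtype, give data of this kind. The recorded ages are usually tied. They may be rounded to a fine or a coarse grid, or only some of them may be rounded. The incidence of one cause may also level off while the others continue to rise.

The nonparametric maximum likelihood estimator of the cumulative incidence functions was studied by Hudgens et al. (2001) and Jewell et al. (2003). The latter authors also proposed a naive estimator that treats the causes one at a time. Under smoothness assumptions, Groeneboom et al. (2008a,b) proved local convergence at rate $n^{1/3}$ and found the limiting distributions, and Malov (2019) gave uniform rates.

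For discrete and grouped observation times, Maathuis & Hudgens (2011, Theorems 3 and 4) proved asymptotic normality at rate $n^{1/2}$, extending work of Yu et al. (1998) on a single cause. Their theorems concern regular points, which are essentially isolated support points at which all nonzero cumulative incidence functions increase strictly. At such points both estimators agree with the raw proportions with probability tending to one. This argument is unavailable on flat stretches, at accumulation points of the support, and at atoms within a continuous distribution.

We remove both the regularity and the discreteness assumptions. Theorem 1 gives the weak limit of the integrated maximum likelihood estimator for all observation time distributions and all cumulative incidence functions, and hence the limit at every atom. Theorem 2 determines exactly when this is the normal limit of Maathuis & Hudgens, and Theorem 3 gives the consequences for confidence intervals. Theorem 4 treats grids that depend on the sample size. Tang et al. (2012) solved that problem for a single cause, and Maathuis & Hudgens (2011, §6) anticipated an extension to the naive estimator. We obtain it for the maximum likelihood estimator.

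Some special cases of Theorem 1 are familiar. With finite support, the limit is a projection of a Gaussian vector on a cone, as in Chernoff (1954) and Self & Liang (1987). With a single cause, and therefore for the naive estimator, it is a convex minorant limit of the kind found by Carolan & Dykstra (1999), Jankowski & Wellner (2009) and, in general form, Beare & Fang (2017). Anevski & Pastukhov (2017) treat scalar isotonic regression on countable sets when the normalized unconstrained estimator converges in $\ell^2$. With several causes and infinite support, however, the estimator has no closed form, and the limiting noise is in general not square integrable. To our knowledge, no limit theorem beyond regular points was available for this case.

## 2. Models

### 2.1. Exact observation times

Let $X$ be an event time and $Y\in\{1,\dots,K\}$ its cause, and put $F_{0k}(t)=\mathrm{pr}(X\le t,Y=k)$. For any vector $a$ write $a_+=\sum_{k=1}^K a_k$, and let $F_{0,K+1}=1-F_{0+}$. The observation time $C$ is independent of $(X,Y)$ and has an arbitrary distribution $G$. We observe $n$ independent copies of $(C,\Delta)$, where
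$$\Delta_k=1(X\le C,\,Y=k)\quad(k\le K),\qquad \Delta_{K+1}=1(X>C).$$
Given $C=t$, the vector $\Delta$ has mean $F_0(t)$ and covariance $\Sigma\{F_0(t)\}$, where $\Sigma(a)=\mathrm{diag}(a)-aa^{\rm T}$.

The maximum likelihood estimator $\hat F_n$ is any measurable maximizer of $\sum_{i=1}^n\sum_{k=1}^{K+1}\Delta^i_k\log F_k(C_i)$ over nonnegative nondecreasing $F_1,\dots,F_K$ with $F_{K+1}=1-F_+\ge0$. Here $0\log0=0$. The naive estimator $\tilde F_{nk}$ is the maximum likelihood estimator for the single-cause data $(C_i,\Delta_k^i)$. The raw proportion $\breve F_n(t)$ is the average of the $\Delta^i$ with $C_i=t$.

### 2.2. Grouped observation times

In the grouped model of Maathuis & Hudgens (2011), one records only which of countably many disjoint intervals $I$, each with $G(I)>0$, contains $C$. Given $C\in I$, the mean of $\Delta$ is $H_0(I)=G(I)^{-1}\int_IF_0\,dG$. The first $K$ components of $H_0$ are nondecreasing in $I$. This is therefore the model of §2.1 with discrete observation times and with $H_0$ in place of $F_0$. We denote the estimators by $\hat H_n$ and $\tilde H_n$.

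### 2.3. The rank scale

Call a function $f$ from $[0,1]$ to the probability simplex in $\mathbb R^{K+1}$ *admissible* if $f_1,\dots,f_K$ are nondecreasing and left-continuous and $f(0)=f(0+)$. Such a function satisfies
$$f_k(x)+f_{K+1}(x)\ge f_k(1)\qquad(k\le K).\tag{1}$$
Let $p$ be the admissible version of $F_0\circ G^{-1}$. An atom $s$ of $G$ corresponds to the interval $J_s=(G(s-),G(s)]$, on which $p=F_0(s)$. For $k\le K$, let $O_k$ be the open set of points in $(0,1)$ near which $p_k$ is constant.

Let $G_n$ be the empirical distribution of the $C_i$. Each distinct observation time $t$ defines a *cell* $(G_n(t-),G_n(t)]$. Let $y_n,p_n,f_n,\tilde f_n$ be the step functions with values $\breve F_n(t),F_0(t),\hat F_n(t),\tilde F_n(t)$ on this cell. Then $f_n$ maximizes
$$\int_0^1\sum_{k=1}^{K+1}y_k(x)\log f_k(x)\,dx,\tag{2}$$
with $y=y_n$, over admissible $f$ that are constant on the cells. Define
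$$W_n(x)=n^{1/2}\int_0^x(y_n-p_n),\quad Z_n(x)=n^{1/2}\int_0^x(f_n-p_n),\quad \tilde Z_n(x)=n^{1/2}\int_0^x(\tilde f_n-p_n).$$

## 3. Asymptotics of the estimators

### 3.1. A comparison of the two estimators

Let $y$ be any simplex-valued step function on finitely many cells, and let $f$ maximize (2). The first lemma writes the optimality conditions without denominators, which lets us treat the boundary of the parameter space. Proofs of all results are in the Appendix.

**Lemma 1.** *There are continuous functions $U_1,\dots,U_K\ge0$, affine on each cell, such that $U_k$ vanishes at $0$, at $1$ and at the jumps of $f_k$, and, with $U_{K+1}=0$,*
$$y_k-f_k=U_k'-f_kU_+'\qquad(k=1,\dots,K+1).$$

Put
$$S_k(x)=\int_0^xy_k,\qquad R_k(x)=\int_0^x(y_k-f_k),\qquad\rho_k=U_k-f_kU_+.$$
For $k\le K$, let $\Gamma_k$ be $S_k$ minus its greatest convex minorant. Thus $R_k$ and $\Gamma_k$ are the integrated residuals of the maximum likelihood and naive estimators. Write $\|\cdot\|$ for the supremum norm.

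**Lemma 2.** *For $k\le K$:*

(i) *$\rho_k\le\Gamma_k$, and $|\sum_{j\in A}\rho_j|\le\Gamma_+$ for every $A\subset\{1,\dots,K+1\}$;*

(ii) *if $U_k(x)=0$, then $f_k(1)U_+(x)\le\Gamma_+(x)$;*

(iii) *$R_k(x)=\rho_k(x)+\int_{(0,x)}U_+\,df_k$;*

(iv) *$\|R_k\|\le2\|\Gamma_+\|\le4\sum_{j\le K}\|\int_0^\cdot(y_j-r_j)\|$ for every admissible $r$.*

Part (i) is a finite-sample counterpart of an inequality that Groeneboom et al. (2008b, Corollary 2.6) proved for their limit processes. Part (iv) is an inequality of the type of Marshall (1970).

### 3.2. Limiting distributions for an arbitrary observation time distribution

Let $B$ be a continuous centred Gaussian process on $[0,1]$ with independent increments and $\mathrm{cov}\{B(x)\}=\int_0^x\Sigma(p)$. Obtain $W$ from $B$ by linear interpolation across every $J_s$.

The limit of $Z_n$ is built from finite-dimensional projections. Call a partition $\pi$ of $(0,1]$ into finitely many cells $(a,b]$ *compatible* if no endpoint is interior to any $J_s$. Its *mesh* is the largest length of a cell that is not one of the $J_s$, or zero if there is none. The mesh can be made at most $1/m$: take the points $j/m$, and replace any that is interior to some $J_s$ by the two endpoints of $J_s$.

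For $J=(a,b]\in\pi$, let $\bar p(J)$ be the average of $p$ over $J$, and let $\xi(J)=\{W(b)-W(a)\}/|J|$. Let $h^\pi$ be the step function that minimizes
$$\sum_{J\in\pi}|J|\sum_{k:\,\bar p_k(J)>0}\frac{\{h_k(J)-\xi_k(J)\}^2}{\bar p_k(J)}\tag{3}$$
subject to
$$\sum_{k=1}^{K+1}h_k(J)=0,\qquad h_k(J)=0\ \text{ if }\bar p_k(J)=0,\tag{4}$$
$$h_k(J)\le h_k(J')\ \text{ if }k\le K,\ J\text{ precedes }J'\text{ and }\bar p_k(J)=\bar p_k(J').\tag{5}$$
In (3) and (4), $k$ runs up to $K+1$. Put $Z^\pi(x)=\int_0^xh^\pi$.

For $k\le K$, let $\tilde Z_k$ equal $W_k$ outside $O_k$. On the closure of each component of $O_k$, let it be the greatest convex minorant of $W_k$ restricted to that interval. Put $\tilde Z_{K+1}=-\tilde Z_+$.

**Theorem 1.** *Let $F_0$ and $G$ be arbitrary. There is a continuous process $Z$ such that, almost surely, $\|Z^\pi-Z\|\to0$ along every sequence of compatible partitions with mesh tending to zero. Moreover, $(W_n,Z_n,\tilde Z_n)\to(W,Z,\tilde Z)$ in distribution in the uniform norm.*

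For an atom $s$, let $\xi(s)$, $h(s)$ and $\tilde h(s)$ be the slopes of $W$, $Z$ and $\tilde Z$ on $J_s$. The $\xi(s)$ are independent centred normal vectors with covariance
$$V(s)=\Sigma\{F_0(s)\}/G(\{s\}).$$
Since the empirical cell of $s$ converges to $J_s$, taking increments over this cell gives the pointwise result.

**Corollary 1.** *Jointly over any finite set of atoms $s$ of $G$,*
$$n^{1/2}\{\breve F_n(s)-F_0(s),\ \hat F_n(s)-F_0(s),\ \tilde F_n(s)-F_0(s)\}\to\{\xi(s),h(s),\tilde h(s)\}$$
*in distribution.*

### 3.3. A necessary and sufficient condition for the normal limit

Call an atom $s$ *separated* if
$$G[\{t\ne s:F_{0k}(t)=F_{0k}(s)\}]=0\quad\text{for every }k\le K\text{ with }0<F_{0k}(s)<1.$$

**Theorem 2.** *At every atom $s$, the matrix $V(s)-\mathrm{cov}\{h(s)\}$ is positive semidefinite. The following are equivalent:*

(a) *$s$ is separated;*

(b) *$n^{1/2}\{\hat F_n(s)-\breve F_n(s)\}\to0$ in probability;*

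(c) *$n^{1/2}\{\hat F_n(s)-F_0(s)\}\to N\{0,V(s)\}$ in distribution.*

*The same equivalence holds for $\tilde F_n$. The limits at distinct separated atoms are independent.*

*Remark 1.* For discrete $G$, Maathuis & Hudgens (2011) call $s$ regular in two cases. Either $F_{0+}(s)=0$, or $s$ has a nearest support point on each side on which the support continues, and every $F_{0k}$, $k\le K$, that is positive at $s$ takes different values at these neighbours. Regular points are therefore separated, and Theorem 2 contains their normal limit.

### 3.4. Limiting distributions in the grouped model

By §2.2, these results apply to grouped data.

**Corollary 2.** *For every grouping interval $I$, both $n^{1/2}\{\hat H_n(I)-H_0(I)\}$ and $n^{1/2}\{\tilde H_n(I)-H_0(I)\}$ converge in distribution, with limits as in Corollary 1. Each limit is $N[0,\Sigma\{H_0(I)\}/G(I)]$ if and only if there are no $k\le K$ and $I'\ne I$ with $0<H_{0k}(I')=H_{0k}(I)<1$.*

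## 4. Pointwise confidence intervals

Let $N_s$ be the number of observations at the atom $s$. For an estimator $F_n$, the normal approximation suggests the interval
$$F_{nk}(s)\pm z_{1-\alpha/2}\,[F_{nk}(s)\{1-F_{nk}(s)\}/N_s]^{1/2}.\tag{6}$$
At separated atoms the choice between the two estimators is asymptotically immaterial. Since separation depends on the unknown $F_0$, one also needs to know what happens elsewhere.

**Theorem 3.** (i) *With $F_n=\tilde F_n$, the coverage probability of* (6) *has lower limit at least $1-\alpha$, for all $F_0$, $G$, $k\le K$ and atoms $s$.*

(ii) *For every $\eta>0$ there are $K$, $F_0$ and a two-point distribution $G$ such that, with $F_n=\hat F_n$ and $k=1$, the coverage probability of* (6) *at one of the atoms has upper limit below $\eta$.*

Part (i) rests on the following theorem of Kelly (1989); see also Hwang & Peddada (1994). For independent normal variables with nondecreasing means, each coordinate of the isotonic regression with inverse-variance weights has an absolute error that is stochastically no larger than that of the corresponding variable. Part (ii) resembles the failure of maximum likelihood under a tree order with many groups (Lee, 1988).

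## 5. Examples

### 5.1. Dense supports and partly rounded observation times

Suppose that $F_{01},\dots,F_{0K}$ are strictly increasing. Then (5) imposes nothing, so $Z=W$ for every $G$, and every atom is separated. If $G$ is discrete and charges every rational number, no point is regular, yet the normal limit holds at every rational. It also holds at each atom of a mixture of a discrete and a continuous distribution.

### 5.2. Flat incidence of the competing causes

Let $G$ put mass $1/2$ at each of $s<s'$. Let $F_{01}(s)=1/4$ and $F_{01}(s')=1/2$, and let
$$F_{0k}(s)=F_{0k}(s')=\lambda=\frac1{4(K-1)}\qquad(k=2,\dots,K).$$
The naive estimator of $F_{01}(s)$ has limit $\xi_1(s)\sim N(0,3/8)$. The proof of Theorem 3 shows that the maximum likelihood estimator has limit
$$h_1(s)\ge\xi_1(s)+\frac18\sum_{k=2}^K\max\{\xi_k(s)-\xi_k(s'),0\},\tag{7}$$
where the sum has mean $\{(K-1)(1-\lambda)/(2\pi)\}^{1/2}$. Flat stretches of the other causes thus bias the estimate of a strictly increasing cause. This contrasts with the smooth model, where the simulations of Groeneboom et al. (2008b) favour maximum likelihood.

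## 6. Grids that depend on the sample size

Fix $t_0$ and spacings $\delta_n>0$ tending to zero. An observation time in
$$I_{nj}=(t_0+(j-\tfrac12)\delta_n,\ t_0+(j+\tfrac12)\delta_n]\qquad(j\in\mathbb Z)$$
is recorded as $t_0+j\delta_n$. The status may be assessed at the recorded time, giving a discrete model with target $\theta_n=F_0(t_0)$. It may instead be assessed at the exact time, giving a grouped model with target $\theta_n=H_0(I_{n0})$. In either case let $\hat\theta_n$ be the maximum likelihood estimator at $t_0$.

Assume that $G$ and $F_{01},\dots,F_{0K}$ are differentiable at $t_0$, with positive derivatives $g$ and $\phi_1,\dots,\phi_K$. In this section $p=F_0(t_0)$, and $B$ is a two-sided Brownian motion with covariance $\Sigma(p)$ per unit time. For $k\le K$ put
$$S^0_k(x)=B_k(x)+\phi_kx^2/(2g).$$
For $0<\kappa<\infty$, let $S^\kappa$ interpolate $S^0$ linearly between the points $(j+\frac12)\kappa g$. Say that $Z^\kappa$ *solves the system driven by* $S^\kappa$ if there are continuous $U_1,\dots,U_K\ge0$ on $\mathbb R$ such that, for every $k\le K$:

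- $Z^\kappa_k=S^\kappa_k-U_k+p_kU_+$ is convex;
- $Z_k^\kappa$ is affine on every interval on which $U_k>0$;
- the zeros of $U_k$ are unbounded in both directions.

For $\kappa=0$ this is a rescaling of the system of Groeneboom et al. (2008b, Theorem 1.7).

**Theorem 4.** *Let $n^{1/3}\delta_n\to\kappa\in[0,\infty]$, in either the discrete or the grouped model.*

(i) *If $\kappa=\infty$, then $\hat\theta_n$ equals the raw proportion at $t_0$ with probability tending to one, and $(ng\delta_n)^{1/2}(\hat\theta_n-\theta_n)\to N\{0,\Sigma(p)\}$ in distribution.*

(ii) *If $\kappa<\infty$, then almost surely the system has a solution $Z^\kappa$, unique up to additive constants and differentiable at zero. Jointly in $k\le K$, $n^{1/3}(\hat\theta_{nk}-\theta_{nk})\to(Z_k^\kappa)'(0)$ in distribution.*

The three regimes found by Tang et al. (2012) for one cause therefore persist for the maximum likelihood estimator with competing risks.

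## Appendix: Proofs

For $a\le x\le b$ with $a<b$, let $L_{ab}\psi(x)$ be the linear interpolant of $\psi$ between $a$ and $b$. It is the expectation of $\psi$ under the law on $\{a,b\}$ with mean $x$, which has variance $(x-a)(b-x)$.

### Proof of Lemma 1

Let the cells be $(x_{i-1},x_i]$, $i=1,\dots,m$, with lengths $w_i$, and put $f_{k0}=0$. The constraints are linear. The objective is differentiable near a maximizer once terms with $y_{ki}=0$ are omitted, so the Kuhn–Tucker conditions apply.

Let $v_{k,i-1}\ge0$ be the multiplier of $f_{k,i-1}\le f_{ki}$, put $v_{km}=0$, and let $\lambda_i$ be the multiplier of $\sum_{k\le K+1}f_{ki}=1$. Multiplying the stationarity equation for $f_{ki}$ by $f_{ki}$ and using complementary slackness gives
$$w_iy_{ki}-\lambda_if_{ki}=f_{ki}v_{ki}-f_{k,i-1}v_{k,i-1}\quad(k\le K),\qquad w_iy_{K+1,i}-\lambda_if_{K+1,i}=0.$$
Set $U_k(x_i)=f_{ki}v_{ki}$ and interpolate linearly. These functions have the stated zeros. Summing over $k$ gives $\lambda_i=w_i-U_+(x_i)+U_+(x_{i-1})$, and substitution gives the result. ∎

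### Proof of Lemma 2

Let $(a,b]$ be a maximal interval of constancy of $f_k$, and let $x\in(a,b]$. By Lemma 1, $U_k-f_k(x)U_+-S_k$ is affine on $[a,b]$, and $U_k(a)=U_k(b)=0$. Hence
$$\rho_k(x)+f_k(x)L_{ab}U_+(x)=S_k(x)-L_{ab}S_k(x).\tag{A1}$$
This also holds for $x=a=0$. Chords of $S_k$ lie above its convex minorant and $U_+\ge0$, so $\rho_k\le\Gamma_k$. Since $\rho_{K+1}\le0$ and $\sum_{j\le K+1}\rho_j=0$, part (i) follows.

Part (ii) follows from (i) with $A=\{k,K+1\}$ and (1). Part (iii) follows from Lemma 1 by integration by parts. By (ii), the integral in (iii) is at most $\|\Gamma_+\|$, which gives the first inequality in (iv). For the second, $\int_0^\cdot r_j-\|\int_0^\cdot(y_j-r_j)\|$ is a convex minorant of $S_j$. ∎

### A deterministic convergence lemma

**Lemma A1.** *Let $p$ be admissible with $p_k(1)>0$ for $k\le K$, and let $W$ be continuous. Let $y_n$ and $p_n$ be simplex-valued step functions on a common finite partition depending on $n$, with $p_n$ admissible. Let $f_n$ maximize* (2) *for $y_n$, and let $0<\epsilon_n\to0$. Suppose that:*

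(a) *$p_n\to p$ almost everywhere, and for $k\le K$, $p_{nk}=p_k$ on any given compact subset of $O_k$ for large $n$;*

(b) *$y_{nk}=0$ wherever $p_{nk}=0$, for $k\le K+1$;*

(c) *$W_n=\epsilon_n^{-1}\int_0^\cdot(y_n-p_n)\to W$ uniformly.*

*Then $Z_n=\epsilon_n^{-1}\int_0^\cdot(f_n-p_n)$ converges uniformly to a limit that depends only on $(p,W)$.*

As in Groeneboom et al. (2008b), we combine compactness with uniqueness. For constant $p$, the boundary term in their Lemma 2.17 is half the derivative of the function $q$ in Step 4 below. We show that $q$ is convex even when $p$ varies, jumps or reaches the boundary of the simplex.

*Proof.* It suffices to show that every subsequence has a uniformly convergent further subsequence, and that any two such limits with the same $(p,W)$ coincide. Let $U_n,\rho_n,R_n,\Gamma_n$ be the functions of §3.1 divided by $\epsilon_n$, so that $R_n=W_n-Z_n$. Put
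$$\omega=\sup\{x:p_{K+1}(x)>0\},\qquad\Omega=[0,\omega]\cup\{1\},$$
with $\sup\emptyset=0$. Then $(\omega,1)\subset O_k$ for all $k\le K$.

**Step 1: bounds and flat stretches.** By Lemma 2, the functions $\Gamma_n,\rho_n,R_n,Z_n$ are uniformly bounded. Thus $\int_0^\cdot f_n\to\int_0^\cdot p$, and by monotonicity $f_n\to p$ at the continuity points of $p$ in $(0,1)$. In particular $\liminf f_{nk}(1)\ge p_k(1)>0$. Lemma 2(ii) then gives a constant $M$ such that, for large $n$,
$$U_{nk}(x)=0\text{ for some }k\le K\quad\Longrightarrow\quad U_{n+}(x)\le M.\tag{A2}$$

On a compact interval in $O_k$, the function $Z_{nk}$ is eventually convex. The variation of $R_{nk}-\rho_{nk}$ over that interval tends to zero, by Lemma 2(iii) and (A2). We may therefore pass to a subsequence along which $Z_{nk}\to Z_k$ and $\rho_{nk}\to\rho_k$ locally uniformly on $O_k$, for all $k\le K$. On each component of $O_k$,
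$$Z_k\text{ is convex and }\rho_k+Z_k-W_k\text{ is constant.}\tag{A3}$$

Suppose that $\omega<1$, and take $\eta>0$ small. For large $n$, $p_n=p$ and $y_{n,K+1}=0$ on $[\omega+\eta,1]$, and each $y_{nk}$, $k\le K$, is positive somewhere in $(\omega+\eta,\omega+2\eta)$. Replacing $f_n$ by $f_n(1)$ on the cells meeting $[\omega+\eta,1]$ would increase (2) unless $f_n$ were constant on $[\omega+2\eta,1]$. Also $f_{n,K+1}(1)=0$, since otherwise (2) could be increased on the last cell. Consequently, on $[\omega+2\eta,1]$,
$$Z_n\text{ is affine},\qquad\rho_{n,K+1}=0,\qquad\rho_{nk}=R_{nk}-R_{nk}(1)\quad(k\le K).\tag{A4}$$
Set $\rho_{K+1}=0$ on $(\omega,1)$.

**Step 2: behaviour near a point $x_0\in\Omega$.** Let $A=\{k\le K:x_0\in O_k\}$, and let a subscript $A$ denote summation over $A$. We have $p_A(x_0)<1$, since otherwise $x_0\in(\omega,1)$. Define
$$\mu=\frac{\rho_A(x_0)}{1-p_A(x_0)},\qquad U_k(x_0)=\begin{cases}\rho_k(x_0)+p_k(x_0)\mu,&k\in A,\\0,&k\notin A.\end{cases}$$
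Then $U_+(x_0)=\mu$. Since $\rho_{nA}\le(1-f_{nA})U_{n+}$, every sequence $x_n\to x_0$ satisfies
$$\liminf U_{n+}(x_n)\ge\mu.\tag{A5}$$
We claim that every such sequence also satisfies
$$\rho_{nk}(x_n)=U_k(x_0)-f_{nk}(x_n)\mu+o(1)\qquad(k\le K+1).\tag{A6}$$

For $k\in A$ this follows from Step 1. Let $k\le K$ with $k\notin A$. Either $x_0\in\{0,1\}$ or $p_k$ is nonconstant on every neighbourhood of $x_0$. There are therefore $\tau_n\to x_0$, each equal to $0$, to $1$ or to a jump of $f_{nk}$.

Let $a_n<b_n$ be the endpoints of the maximal interval of constancy of $f_{nk}$ containing $x_n$. As $\tau_n\notin(a_n,b_n)$, we have $(x_n-a_n)(b_n-x_n)\le|x_n-\tau_n|\to0$. The corresponding two-point laws thus converge to the point mass at $x_0$. It follows that
$$W_{nk}(x_n)-L_{a_nb_n}W_{nk}(x_n)\to0,\qquad\liminf L_{a_nb_n}U_{n+}(x_n)\ge\mu,$$
the second statement by (A5) and $U_{n+}\ge0$. Since $\int_0^\cdot p_{nk}$ is convex, (A1) now gives
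$$\rho_{nk}(x_n)+f_{nk}(x_n)\mu\le o(1).$$
The same inequality holds for $k=K+1$ by (A5). The left sides, summed over all $k\le K+1$ outside $A$, equal $-\rho_{nA}(x_n)+\{1-f_{nA}(x_n)\}\mu$, which tends to zero. Hence each tends to zero, proving (A6).

An equivalent form of (A6) is
$$U_{nk}(x_n)-U_k(x_0)=f_{nk}(x_n)\{U_{n+}(x_n)-\mu\}+o(1).\tag{A7}$$
It has the following consequences.

(P1) If $U_k(x_0)>0$, then $x_0\in O_k$ and $Z_k$ is affine near $x_0$. Indeed, (A5) and (A7) show that $U_{nk}>0$ on a fixed neighbourhood of $x_0$ for large $n$, so $f_{nk}$ has no jump there.

(P2) If $k\le K$, $x_0\notin O_k$ and $U_{nk}(x_n)=0$, then $U_n(x_n)\to U(x_0)$. To see this, add (A7) for $k$ and $K+1$ and use (1). Taking $x_n=\tau_n$ and using (A2) shows that $U_+(x_0)\le M$ whenever $x_0$ lies outside some $O_k$.

(P3) If $x_0<\omega$, then $U_n(x_n)\to U(x_0)$ for all $x_n\to x_0$, by (A7) with $k=K+1$. Hence $U$ is continuous on $[0,\omega)$. The points $\omega$ and $1$ each lie outside some $O_k$, so with (P2) we obtain $U\ge0$ on $\Omega$.

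Extend the definition of $\rho$ by putting $\rho_k=U_k-p_kU_+$ on $\Omega$ for all $k\le K+1$. This agrees with Step 1.

(P4) We have $\sum_{k\le K+1}\rho_k=0$, and $\rho_k(x)=0$ whenever $p_k(x)=0$. The second statement needs proof only for $k\le K$ and $x\in O_k\cap\Omega$. There (a) and (b) give $\Gamma_{nk}(x)=0$ for large $n$, so $0\le U_k(x)=\rho_k(x)\le0$ by Lemma 2(i).

(P5) For $x_0\in\Omega$, $\rho_k(x)-U_k(x_0)+p_k(x)U_+(x_0)\to0$ as $x\to x_0$. Indeed, by (A6), for each $\eta>0$ we have $|\rho_{nk}-U_k(x_0)+f_{nk}\mu|\le\eta$ on a neighbourhood of $x_0$ for large $n$. For $x$ in this neighbourhood, choose $x_n\to x$ with $f_n(x_n)\to p(x)$, which is possible by one-sided continuity of $p$. Then $\rho_n(x_n)\to\rho(x)$, by (A6) at $x$ or by Step 1, and the bound passes to the limit.

**Step 3: uniform convergence.** For nondecreasing $\psi$, let $\psi^{-1}(c)=\inf\{x:\psi(x)>c\}$, with $\inf\emptyset=1$. Lemma 2(iii) reads
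$$R_{nk}(x)=\rho_{nk}(x)+\int_0^{f_{nk}(x)}U_{n+}\{f_{nk}^{-1}(c)\}\,dc.$$
Let $x_n\to x_0\in[0,1]$, and consider any subsequence along which $f_{nk}(x_n)$ has a limit $\gamma$. For almost every $c<\gamma$, the points $f_{nk}^{-1}(c)$ are eventually zeros of $U_{nk}$ and converge to $p_k^{-1}(c)\notin O_k$. By (A2) and (P2), the integral at $x_n$ converges to $\int_0^\gamma U_+\{p_k^{-1}(c)\}\,dc$.

If $x_0\in O_k$, then $\gamma=p_k(x_0)$ and $\rho_{nk}(x_n)\to\rho_k(x_0)$. Otherwise $\rho_{nk}(x_n)\to-\gamma U_+(x_0)$, and $p_k^{-1}(c)=x_0$ for $c$ strictly between $\gamma$ and $p_k(x_0)$. In both cases the limit of $R_{nk}(x_n)$ does not depend on $\gamma$. Thus $Z_{nk}(x_n)\to Z_k(x_0)$, where
$$Z_k(x)=W_k(x)-\rho_k(x)-\int_0^{p_k(x)}U_+\{p_k^{-1}(c)\}\,dc.\tag{A8}$$
As this holds for all convergent sequences in $[0,1]$, $Z$ is continuous and $Z_n\to Z$ uniformly.

**Step 4: uniqueness.** Let $(Z,U,\rho)$ and $(Z^*,U^*,\rho^*)$ be two limits with the same $(p,W)$. Put $z=Z-Z^*$, $u=U-U^*$, $d=\rho-\rho^*$ and
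$$q(x)=\sum_{k\le K+1:\ p_k(x)>0}d_k(x)^2/p_k(x).$$
Then $q(0)=q(1)=0$. We show that $q$ is convex.

Fix $x_0\in\Omega$. If $u_k(x_0)\ne0$, then $p_k$ is a positive constant near $x_0$, by (P1) and (P4), and we set $v_k=u_k(x_0)/p_k(x_0)$. Otherwise set $v_k=0$. Thus $p_k(x)v_k=u_k(x_0)$ for all $k$ and all $x$ near $x_0$. For such $x$ write
$$d_k(x)=p_k(x)\{v_k-u_+(x_0)\}+e_k(x).$$
Then $\sum_ke_k=0$, $e_k=0$ where $p_k=0$, and $e(x)\to e(x_0)=0$ by (P5). If $v_k\neq0$, then $e_k(x)=z_k(x_0)-z_k(x)$ by (A3). Moreover,
$$\sum_kp_k(x)\{v_k-u_+(x_0)\}^2=\sum_ku_k(x_0)v_k-u_+(x_0)^2$$
does not depend on $x$. Expanding the square therefore gives, near $x_0$,
$$q(x)=q(x_0)-2\sum_{k\le K}v_k\{z_k(x)-z_k(x_0)\}+\sum_{k:\,p_k(x)>0}\frac{e_k(x)^2}{p_k(x)}.\tag{A9}$$
If $v_k>0$, then near $x_0$ the function $Z_k$ is affine and $Z_k^*$ is convex. If $v_k<0$, the roles are reversed. The middle term of (A9), including its sign, is hence convex near $x_0$. So $q$ has a local supporting line at every point of $\Omega\cap(0,1)$. By (A4), $q$ is a convex quadratic on $(\omega,1]$.

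A continuous function with a local supporting line at every interior point is convex: otherwise, subtract a chord that it exceeds and consider the leftmost maximizer. It thus remains to prove that $q$ is continuous at each $x_0\in\Omega$. By (A9), the only difficulty arises when some $p_k(x)$ tends to zero through positive values. There are two such cases.

*First case: $k\le K$, $x\downarrow x_0$, $p_k(x_0+)=0$, and $p_k>0$ to the right of $x_0$.* By (1), $x_0<\omega$. Choose $x_1\in(x_0,\omega)$ outside $O_k$. Then $u_k(x_0)=u_k(x_1)=0$, and $|u_+|$ has a finite maximum $M'$ on $[x_0,x_1]$.

Where $u_k\le0$ we have $d_k\le M'p_k$. On a maximal open subinterval where $u_k>0$, $p_k$ equals a constant $c$, and $u_k-cu_+$ is convex by (A3) and (P1). This function is continuous up to the endpoints, where it is at most $M'c$. Hence $d_k\le M'p_k$ throughout $[x_0,x_1]$, and by symmetry $|d_k|\le M'p_k$. Thus $e_k=O(p_k)$ and $e_k^2/p_k\to0$.

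It follows that $q$ is continuous and convex on $[0,\omega)$. Since $q\ge0=q(0)$, it is nondecreasing there.

*Second case: $k=K+1$, $x\uparrow x_0=\omega>0$, and $p_{K+1}(\omega)=0$.* As $p_{K+1}$ is not constant on any interval $(\omega-\eta,\omega)$, there are $x_j\uparrow\omega$, each outside at least one of $O_1,\dots,O_K$. By (P2), $u_+(x_j)$ is bounded, so
$$e_{K+1}(x_j)=-p_{K+1}(x_j)\{u_+(x_j)-u_+(\omega)\}=O\{p_{K+1}(x_j)\}.$$
Then $q(x_j)\to q(\omega)$ by (A9), and monotonicity gives $q(\omega-)=q(\omega)$.

So $q$ is convex on $[0,1]$, whence $q=0$ and, by (P4), $d=0$. At any $x\notin O_k$ we have $(p_k+p_{K+1})u_+=-d_k-d_{K+1}=0$, so $u_+(x)=0$ by (1). Now (A8) gives $Z=Z^*$. ∎

### Proof of Theorem 1

If $p_k\equiv0$ for some $k\le K$, then $y_{nk}\equiv0$ almost surely. This forces $f_{nk}\equiv0$. Otherwise (2) could be increased by transferring $f_{nk}$ to an observed component on the last cell, and to $f_{n,K+1}$ on the others. Such causes also vanish in (4), so we delete them. If no cause remains the result is trivial, and otherwise $p_k(1)>0$ for all $k\le K$.

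*Convergence of $Z^\pi$.* Almost surely, $\sum_{k\le K+1}W_k=0$ and each $W_k$ is constant on the interval where $p_k=0$. Fix such a path and a compatible partition $\pi$. For small $\epsilon>0$, the step function $y=\bar p+\epsilon\xi$ is simplex-valued and has the same zero components as $\bar p$.

Let $f=\bar p+\epsilon h_\epsilon$ maximize (2). By Lemma 2(iv), $h_\epsilon$ is bounded. Also $f_k=0$ where $\bar p_k=0$. For $k=K+1$ this follows as in the derivation of (A4). For $k\le K$, we have $y_{K+1}>0$ on the initial cells concerned, by (1), so transferring a nonzero $f_k$ to $f_{K+1}$ there would increase (2).

Hence $h_\epsilon$ satisfies (4) and (5). Conversely, if $h$ satisfies them, $\bar p+\epsilon h$ is admissible for small $\epsilon$. By Taylor expansion,
$$2\epsilon^{-2}\int\sum_ky_k\log\{y_k/(\bar p_k+\epsilon h_k)\}$$
converges to (3), uniformly over bounded sets of such $h$. The minimizer of (3) is unique, so $h_\epsilon\to h^\pi$.

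Now take compatible partitions $\pi_m$ with mesh tending to zero. Choose $\epsilon_m\to0$ so small that $\|h_{\epsilon_m}-h^{\pi_m}\|\le1/m$. Each cell is either some $J_s$, on which $p$ is constant and $W$ affine, or has length at most the mesh. Conditions (a)–(c) of Lemma A1 therefore hold for these problems. So $Z^{\pi_m}$ converges uniformly to the limit associated with $(p,W)$, which we call $Z$.

*Convergence of $Z_n$.* Write $C_i=G^{-1}(T_i)$ with independent uniform $T_i$, and condition on the sequence $(T_i)$. Almost surely $p_n(x)=p(T_{(\lceil nx\rceil)})$ and $\sup_x|T_{(\lceil nx\rceil)}-x|\to0$. This gives (a), and (b) holds almost surely.

Let $B_n$ be $n^{-1/2}$ times the polygonal partial-sum process of the vectors $\Delta^i-p(T_i)$, ordered by $T_i$. They are conditionally independent, centred and bounded, and their cumulative covariance divided by $n$ converges to $\int_0^x\Sigma(p)$. By the functional central limit theorem, $B_n\to B$ in distribution. By Skorokhod's representation we may assume uniform convergence almost surely.

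The process $W_n$ interpolates $B_n$ across the empirical cells. The cell of each atom $s$ converges to $J_s$. For any $\eta>0$, all cells apart from those of a fixed finite set of atoms eventually have length below $\eta$, since $\|G_n-G\|\to0$. Thus $W_n\to W$ uniformly, and Lemma A1 with $\epsilon_n=n^{-1/2}$ gives $Z_n\to Z$.

The lemma applies simultaneously to the single-cause problem for each $k$. With one cause, $U_+=U_1$ vanishes outside $O_1$, so (A8) gives $Z_1=W_1-(1-p_1)U_1$ on $\Omega$. On a component of $O_1$ in $\Omega$, therefore, $Z_1$ is a convex minorant of $W_1$ that touches it at the endpoints and is affine where it lies strictly below. It is thus the greatest convex minorant. On $[\omega,1]$, $W_1$ is constant and $Z_1$ is affine with the same endpoint values. This identifies the limit of $\tilde Z_n$ as $\tilde Z$. Removing the conditioning completes the proof. ∎

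### Proof of Theorem 2

Take compatible partitions with mesh tending to zero that have $J_s$ as a cell. Then $h^\pi(J_s)\to h(s)$ almost surely.

Equip the linear space (4) with the norm in (3). A standard Gaussian vector in this space has independent blocks with covariances $\Sigma\{\bar p(J)\}/|J|$. The $\xi(J)$ are independent, with covariances
$$|J|^{-2}\int_J\Sigma(p)\le\Sigma\{\bar p(J)\}/|J|$$
in the semidefinite order. So $\xi$ is distributed as a linear contraction of the standard Gaussian vector. Projection on a closed convex set is also a contraction. Any linear functional of $h^\pi$ is therefore distributed as a Lipschitz function of the standard Gaussian vector. Its Lipschitz constant is at most the standard deviation of the same functional applied to that vector.

The Gaussian Poincaré inequality now gives $\mathrm{var}\{c^{\rm T}h^\pi(J_s)\}\le c^{\rm T}V(s)c$ for every $c$. Fatou's lemma, applied to the squared difference of two independent copies, proves the first assertion.

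If $s$ is separated, the only constraints (5) involving $J_s$ have $F_{0k}(s)\in\{0,1\}$, and these are implied by (4). Thus $h^\pi(J_s)=\xi(s)$ and $h(s)=\xi(s)$. By Corollary 1 this gives (b) and the independence statement. Clearly (b) implies (c).

If $s$ is not separated, there is $k\le K$ with $\sigma^2=F_{0k}(s)\{1-F_{0k}(s)\}>0$ such that $p_k$ is constant on an interval longer than $J_s$ that contains it. Suppose that the maximal such interval extends to the right of $J_s$, with endpoint $b$; the other case is symmetric. Put $D=(G(s-),b]$, and include $b$ in the partitions.

By (5), $h^\pi_k(J_s)$ is at most the average of $h_k^\pi$ over $D$, which has Lipschitz constant at most $\sigma|D|^{-1/2}$. These averages converge almost surely, so their medians are bounded by some $M$. Gaussian concentration about the median gives
$$\mathrm{pr}\{h_k(s)>M+t\}\le\exp\{-|D|t^2/(2\sigma^2)\}\qquad(t>0).$$
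Since $|D|>G(\{s\})$, this excludes a normal distribution with variance $\sigma^2/G(\{s\})$. Hence (c) implies (a). Applying the single-cause case to each $k$ gives the assertions for $\tilde F_n$. ∎

### Proof of Theorem 3

(i) If $F_{0k}(s)\in\{0,1\}$, the naive estimator equals $F_{0k}(s)$ as soon as $N_s>0$. Otherwise let $\sigma^2=F_{0k}(s)\{1-F_{0k}(s)\}$, and consider (3) for the single-cause data, with $J_s$ a cell.

On the cells with $\bar p_k(J)=F_{0k}(s)$, monotonicity forces $p_k=F_{0k}(s)$. The corresponding $\xi_k(J)$ are therefore independent $N(0,\sigma^2/|J|)$ variables, and the solution on these cells is their isotonic regression with weights $|J|$. Kelly's theorem and the portmanteau theorem give
$$\mathrm{pr}\{|\tilde h_k(s)|\le c\}\ge\mathrm{pr}\{|\xi_k(s)|\le c\}\qquad(c>0).$$
Let $c$ increase to $z_{1-\alpha/2}\sigma G(\{s\})^{-1/2}$, and apply Corollary 1 and Slutsky's lemma.

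(ii) Take the model of §5.2. The Kuhn–Tucker conditions for (3) give $u_2,\dots,u_K\ge0$ such that, with $u_1=u_{K+1}=0$,
$$h_k(s)=\xi_k(s)-2u_k+2F_{0k}(s)u_+,\qquad h_k(s')=\xi_k(s')+2u_k-2F_{0k}(s')u_+.$$
For $2\le k\le K$, the constraint $h_k(s)\le h_k(s')$ implies $4u_k\ge\zeta_k$, where $\zeta_k=\xi_k(s)-\xi_k(s')$. Since $h_1(s)=\xi_1(s)+u_+/2$, this proves (7).

Each $\zeta_k$ is $N\{0,4\lambda(1-\lambda)\}$, which gives the mean stated after (7). The covariance matrix of $(\zeta_2,\dots,\zeta_K)$ is at most $4\lambda$ times the identity. By the Poincaré inequality, the sum in (7) has variance at most $4\lambda(K-1)=1$. Thus $h_1(s)\to\infty$ in probability as $K\to\infty$. For each $K$, the upper limit of the coverage is at most $\mathrm{pr}\{|h_1(s)|\le z_{1-\alpha/2}(3/8)^{1/2}\}$, and this tends to zero. ∎

### Proof of Theorem 4

The assumptions imply $p_k>0$ for all $k\le K+1$. Use the rank scale of the recorded times, and let $p_n$ be the conditional mean of $y_n$ given these times. Kolmogorov's inequality and Lemma 2(iv) give
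$$\Big\|\int_0^\cdot(f_n-p_n)\Big\|=O_p(n^{-1/2}).\tag{A10}$$
Conditionally on the recorded times, for any cell endpoint $b$, the Hájek–Rényi inequality gives
$$\mathrm{pr}\Big\{\Big|\int_b^x(y_{nk}-p_{nk})\Big|\ge\eta|x-b|\text{ for some cell endpoint }x\text{ with }|x-b|\ge\ell\Big\}\le\frac4{n\ell\eta^2}.\tag{A11}$$
For fixed $j$, differentiability implies $G(I_{nj})\sim g\delta_n$. In both models, it also implies that $p_{nk}=p_k+\phi_kj\delta_n+o(\delta_n)$ on the cell of $I_{nj}$.

**Part (i).** Let $(a,b]$ be the cell of $t_0$. This cell and its two neighbours have lengths $g\delta_n\{1+o_p(1)\}$. Let $\gamma$ be the midpoint of the jump of $p_{nk}$ at $b$. By monotonicity, with probability tending to one,
$$\int_b^x(p_{nk}-\gamma)\ge\phi_k\delta_n|x-b|/3\quad\text{for all }x.$$
Apply (A11) with $\eta=\phi_k\delta_n/3$ and $\ell=g\delta_n/2$. As $n\delta_n^3\to\infty$, the line of slope $\gamma$ through $\{b,S_k(b)\}$ lies below $S_k$ with probability tending to one, and then $\Gamma_k(b)=0$. The same argument applies at $a$.

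By (A10) and $n^{1/2}\delta_n\to\infty$, we also have $f_{n,K+1}(a)\ge f_{n,K+1}(b)>0$ with probability tending to one. Lemma 2(i) gives $f_{n,K+1}U_+\le\Gamma_+$, so $U(a)=U(b)=0$. Lemma 1 then gives $f_n=y_n$ on $(a,b]$. The multinomial central limit theorem proves (i).

**Part (ii), localization.** Let $x_n$ be the midpoint of the cell of $t_0$, or its position if it is empty. For $k\le K$, now write
$$S_{nk}(x)=n^{2/3}\int_{x_n}^{x_n+n^{-1/3}x}(y_{nk}-p_k),\qquad Z_{nk}(x)=n^{2/3}\int_{x_n}^{x_n+n^{-1/3}x}(f_{nk}-p_k).$$
Let $U_n(x)$ and $\Gamma_n(x)$ be $n^{2/3}$ times $U$ and $\Gamma$ evaluated at $x_n+n^{-1/3}x$.

For the empirical distribution $G_n$ of the unrounded times, $n^{1/3}\{G_n(t_0+n^{-1/3}t)-G_n(t_0)\}\to gt$ locally uniformly in probability. The rescaled cell endpoints therefore converge to the points $(j+\frac12)\kappa g$ if $\kappa>0$, and become dense if $\kappa=0$. Differentiability of $F_0$ and the conditional functional central limit theorem give
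$$S_n\to S=S^\kappa-S^\kappa(0)$$
in distribution, locally uniformly.

The conditional mean of $S_{nk}$ is convex, vanishes at zero, and converges to a function of quadratic growth. Together with (A11), this gives for every $L$
$$\lim_{M\to\infty}\limsup_{n\to\infty}\mathrm{pr}\{S_{nk}(x)<L|x|\text{ for some }|x|\ge M\}=0.\tag{A12}$$
In particular $\inf S_{nk}=O_p(1)$. The convex minorant of $S_{nk}$ on $[-M,M]$ lies between this infimum and $S_{nk}$. Its supporting lines at points of a fixed bounded interval thus have coefficients that are $O_p(1)$, uniformly in large $M$. By (A12), they are global minorants with probability arbitrarily close to one. The same holds for $S$. Hence $(S_n,\Gamma_n)\to(S,\Gamma)$ in distribution, locally uniformly, where $\Gamma_k$ is $S_k$ minus its greatest convex minorant on $\mathbb R$.

The law of $\Gamma$ is invariant under shifts by $\kappa g$, and under all shifts if $\kappa=0$. Along an equally spaced sequence of such shifts, $\Gamma_+\le L$ occurs infinitely often with probability at least $\mathrm{pr}\{\Gamma_+(0)\le L\}$. Letting $L\to\infty$ shows that, almost surely,
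$$\liminf_{x\to\infty}\Gamma_+(x)<\infty,\qquad\liminf_{x\to-\infty}\Gamma_+(x)<\infty.\tag{A13}$$

**Existence.** Average (A10) over intervals of length $n^{-1/3}$ and use monotonicity. This gives $f_n(x_n+n^{-1/3}x)\to p$ locally uniformly in probability. By Lemma 2(i), $U_n$ is locally bounded in probability. By Lemma 2(iii), locally uniformly,
$$S_{nk}-Z_{nk}=U_{nk}-U_{nk}(0)-p_k\{U_{n+}-U_{n+}(0)\}+o_p(1).$$
The $Z_{nk}$ are thus locally bounded in probability and convex, hence tight. Since $p_+<1$, the display can be solved for $U_n-U_n(0)$, so $U_n$ is tight too.

Consider a joint subsequential limit $(S,\Gamma,Z,U)$, and add constants to $Z$ so that $Z_k=S^\kappa_k-U_k+p_kU_+$. Then $Z_k$ is convex, it is affine where $U_k>0$, and $|Z_k-S_k^\kappa|\le\Gamma_+$. By (A13) and the quadratic growth of $S_k^\kappa$, $Z_k$ cannot be affine on a half-line. So $U_k$ has zeros unbounded in both directions, and $Z$ solves the system.

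**Uniqueness.** For any solution put $\rho_k=U_k-p_kU_+$, with $U_{K+1}=0$. Identity (A1) holds, with $p_k$ in place of $f_k$, on each maximal interval where $U_k>0$. At zeros of $U_k$ we have $\rho_k\le0$. As in Lemma 2, it follows that $|\rho_k|\le\Gamma_+$ for $k\le K+1$.

For two solutions, define $z$, $d$ and $q$ as in Step 4 of Lemma A1. Identity (A9) holds with constant $p$ and $e=d-d(x_0)$, so $q$ is convex on $\mathbb R$. By (A13) it is constant. The middle term of (A9) is then nonpositive, convex near $x_0$, and zero at $x_0$. It therefore vanishes near $x_0$, and so does $e$. Thus $z_k=-d_k$ is constant.

Couple any two subsequential limits so that they are conditionally independent given $S$. By uniqueness, their versions of $Z-Z(0)$ agree almost surely. Hence $Z-Z(0)$ is a measurable function of $S$, and the whole sequence $Z_n$ converges to it in distribution.

**The slope at zero.** If $\kappa>0$, the limit is affine on $(-\kappa g/2,\kappa g/2)$, because $Z_n$ is affine on cells. If $\kappa=0$, uniqueness and stationarity of Brownian increments show that the probability of a kink at $x$ does not depend on $x$. Convex functions have at most countably many kinks, so this probability is zero by Fubini's theorem.

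By convexity, both one-sided derivatives of $Z_{nk}$ at zero converge to $(Z^\kappa_k)'(0)$, jointly in $k$. They enclose $n^{1/3}(\hat\theta_{nk}-p_k)$. Since $\theta_n-p=o(\delta_n)$, part (ii) follows. ∎
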